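# How much memory does a test battery need to replace a data compressor?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Universal codes can serve as tests of random number generators, and we ask when other tests can do the same job. A test *replaces* a code if it rejects every infinite sequence whose lower compression ratio under this code is less than one. For deterministic one-pass tests we find the memory threshold for replacement: $n/\log^2 n$ bits for LZ78, $n/\log n$ bits for LZ77, and $n$ bits for the twice-universal Markov code. Below the threshold, the sequences that pass a given countable family of tests and have lower compression ratio at most $a$ form a set of Hausdorff dimension $a$, the largest possible.

For words of length $n$ we obtain a trade-off that is sharp up to constant factors. Consider tests with $p$ passes, $s\ge C\log n$ bits of memory and a secret key of $b$ bits, and put $S=ps2^b$. The number of phrases that such a test can guarantee is of order $\sqrt{nS/\log n}$ for LZ77 if $S\le n/\log n$, and of order $\sqrt{nS}$ for LZ78 if $S\le n/\log^2 n$. For a one-pass test without a key, accepted words with this few phrases can be found in randomized polynomial time from the verdicts of the test alone.

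**Keywords:** random number generator, battery of tests, universal coding, Lempel–Ziv codes, bounded memory, Hausdorff dimension.

## I. Introduction

A random number generator is usually approved after its output passes a battery of statistical tests, such as [2], [3]. Any lossless code $f$ provides one such test: a word is rejected if $f$ shortens it noticeably. All universal codes have the same limiting compression ratio on stationary ergodic sources, so this ratio does not help to choose among them.

Ryabko [1] proposed to compare two tests by the Hausdorff dimension of the set of infinite sequences accepted by one and rejected by the other. He showed that the test based on LZ77 [4] rejects a large set of sequences accepted by Markov tests applied to blocks of fixed length, and he recommended adding a dictionary compressor to test batteries. His sequences have the form $u_0u_0u_1u_1\ldots$, so a very small test that compares letters at the right places also rejects them. This leaves open whether the compressor is needed, or whether a well-chosen collection of small tests could take its place.

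In this paper we answer the question for tests that read their input sequentially. For deterministic one-pass tests, each of three classical universal codes has its own memory threshold (Theorem 3).

| Code $f$ | Threshold $m_f(n)$, in bits |
|---|---|
| LZ78 [5] | $n/\log^2 n$ |
| LZ77 [4] | $n/\log n$ |
| Twice-universal code [6] | $n$ |

With memory growing faster than $m_f$, one test rejects every sequence whose lower compression ratio under $f$ is less than one. With memory $o(m_f)$, even countably many tests together miss a set of such sequences of dimension 1, and they miss a sequence of ratio zero. The Markov tests of [1] are a special case with memory $O(\log n)$. For the Lempel–Ziv codes we also determine how much incompressibility a test below the threshold can guarantee for a finite word, allowing several passes and a secret key (Theorem 1).

The closest earlier results compare compressors with each other. LZ78 compresses some normal sequences [7], and Mayordomo, Moser and Perifel [8] proved that it compresses some sequences that no online compressor with polylogarithmic memory can shorten. Versions of Lempel–Ziv coding were separated in [9]. These results do not settle our question, because detecting a repetition can be much cheaper than exploiting it. Lower bounds for counting distinct elements deterministically [10], or with few hidden bits [11], require a correct answer on every input, whereas a test may reject a constant fraction of all words. Randomized estimates of compressibility through distinct subwords were developed in [12], [13].

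The proofs use several known ideas. Reusing one random string against a machine with small memory goes back to Nisan and Zuckerman [14]. Stopping a walk when its acceptance probability has grown appears in Hoza and Zuckerman [15], and steering by sampled acceptance probabilities appears in [16]. We also use non-overlapping codes [17], Marton's coupling [18] and content-defined anchors [19].

Part II contains the definitions. Part III treats finite words and Part IV infinite sequences. Part V gives recommendations for testing. Standard facts and two technical proofs are in the Appendix.

## II. Definitions and preliminaries

Logarithms are binary, $H$ is the binary entropy function, and $\lambda$ is the uniform measure on $\{0,1\}^\infty$. The *$k$-window* of $x$ at position $t$ is $x_t\ldots x_{t+k-1}$. The number of distinct $k$-windows of a word $x$ is denoted by $d_k(x)$.

### Universal codes

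LZ77 parses a word from left to right. Each phrase is either a new letter or the longest prefix of the remaining text that occurs in the text already parsed. The $i$-th phrase is encoded by the position $q_i$ of its source and by its length $l_i$. As in [1], an integer $j$ costs between $\log j$ and $\log j+2\log\log(j+1)+O(1)$ bits. Let $z(x)$ be the number of phrases, and let $g(x)$ be the size of the smallest context-free grammar generating only $x$. Then $z(x)\le g(x)$ [20]. The optimality of greedy parsing gives $z(uw)\le z(u)+z(w)$.

In LZ78 each phrase is the shortest prefix of the remaining text that is not an earlier phrase. The last phrase may be unfinished. The $i$-th phrase costs $\log i+O(1)$ bits, and $c(x)$ is the number of phrases. The distinct phrases are the non-root nodes of a binary tree.

For $|u|\le n=|x|$ we have the standard estimates

$$\max\{z(u),c(u)\}\le\frac{|u|+o(n)}{\log n},\tag{1}$$

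$$|LZ77(x)|\le z(x)\log n+o(n),\qquad |LZ78(x)|=c(x)\log n+o(n).\tag{2}$$

Indeed, a word appears at most twice as an LZ78 phrase, and at most twice as an LZ77 phrase extended by the next letter. So only $O(n/\log^2n)$ phrases are shorter than $\log n-2\log\log n$, which gives (1). Then (2) follows from the concavity of the logarithm.

The twice-universal code $\rho$ mixes the Krichevsky measures of all Markov orders; see Appendix B. We apply it to the whole word. All three codes include $O(\log n)$ bits describing $n$, so they are prefix-free. The *lower compression ratio* of an infinite sequence is

$$r_f(x)=\liminf_{n\to\infty}|f(x_1\ldots x_n)|/n .$$

### Tests with bounded memory

An *automaton* reads one letter per step. Its next state is an arbitrary function of the step number, the current state and the letter. We impose no restriction on the time needed to compute this function.

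A test for words of length $n$ with *memory $s$* and *$p$ passes* is an automaton that reads the word $p$ times from left to right and has at most $2^s$ states at each step. Its final state determines the verdict. It has *significance level $\alpha$* if it rejects at most $\alpha2^n$ words. A finite battery run in parallel is a single test whose memory is the sum of the memories of its members.

A test with a *$b$-bit key* and level $\alpha$ is a family of $2^b$ such tests, each of level $\alpha$. A word *passes* if it is accepted for at least half of the keys.

### Tests for infinite sequences

Following [1], a test $T$ is given by a statistic $\tau$ on finite words, and $R_T$ is the set of sequences on whose prefixes $\tau$ is bounded above. We require $\lambda(R_T)=1$. The test $T_f$ has the statistic $n-|f(x_1\ldots x_n)|$, and it meets this requirement by the Kraft inequality.

We say that $T$ has *memory $s(n)$* if $\tau(x_1\ldots x_n)$ is determined by $n$ and the state of a one-pass automaton with at most $2^{s(n)}$ states at step $n$, for all large $n$. Finally, $T$ *replaces* $f$ if $r_f(x)\ge1$ for every $x\in R_T$.

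## III. Compressibility of finite words accepted by tests with bounded memory

**Theorem 1.** *Fix $\alpha\in(0,1/4]$. There are positive constants $C_0,C_1,C_2$ such that the following holds for all large $n$. Consider tests of level $\alpha$ with memory $s\ge C_0\log n$, $p$ passes and a $b$-bit key, and suppose that $S=ps2^b\le n/\log n$.*

*(i) For every such test there are passing words $x,x'$ with*

$$z(x)\le g(x)\le C_1\sqrt{nS/\log n},\qquad c(x')\le C_1\sqrt{nS}.$$

*(ii) For some such test, every passing word satisfies $z(x)\ge C_2\sqrt{nS/\log n}$.*

*(iii) If $S\le n/\log^2n$, then for some such test every passing word satisfies $c(x)\ge C_2\sqrt{nS}$.*

The plan for (i) is to assemble a word from prefixes of $O(s)$ random words. Each piece either doubles the probability of acceptance, or is long and at worst halves it. For (ii) and (iii), the test searches successive parts of the text for many distinct marked words.

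We begin with a lemma that is also used in Part IV. A *configuration* of a one-pass automaton is a step number together with a reachable state. We write $ve$ for the successor of a configuration $v$ on the letter $e$. For a function $h$ on configurations and a word $u$, we write $h(u)$ for its value after $u$ has been read.

**Lemma 1.** *Consider a one-pass automaton with $n$ steps and memory $s\ge\log n$. Let $h\le1$ satisfy*

$$h(v)\le\tfrac12\bigl(h(v0)+h(v1)\bigr)\tag{3}$$

*at all non-final configurations, and let $h(u)\ge2^{-2s}$. Then there are words $w,w'$ of length $n-|u|$ such that $h(uw)>0$, $h(uw')>0$ and*

$$g(w)=O\bigl(\sqrt{ns/\log n}+s\bigr),\qquad c(uw')\le c(u)+O\bigl(\sqrt{ns}+s\bigr).$$

*Proof.* Fix an integer $\ell\ge1$. Let $v$ be a configuration at step $t<n$ with $h(v)>0$. Feed a word $y$ of length $\ell$ to the automaton, obtaining $v_0=v,v_1,\ldots$. Stop at the first $i\ge0$ for which one of the following conditions holds, checked in this order:

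- (a) $h(v_i)<h(v)/2$;
- (b) $i=\min(\ell,n-t)$;
- (c) $h(v_ie)\ge2h(v)$ for some letter $e$.

Call $y$ *good* for $v$ in cases (b) and (c). Its *piece* is $y_1\ldots y_i$ in case (b) and $y_1\ldots y_ie$ in case (c).

At the stopping time $h(v_i)<2h(v)$, since either $i=0$ or (c) failed one step earlier. Let $P$ be the probability that a uniform $y$ is good. By (3) and optional stopping,

$$h(v)\le2h(v)P+\tfrac12h(v)(1-P),$$

so $P\ge1/3$. There are at most $n2^s\le2^{2s}$ non-final configurations. Hence a *dictionary* of $6s$ independent uniform words contains a good word for every such $v$, except with probability $2^{2s}(2/3)^{6s}<2^{-s}$. Fix a dictionary with this property.

Starting after $u$, append pieces of good dictionary words until the length is $n$. This defines $w$, and $h$ stays positive. Consider the potential

$$\Phi=\log h+2t/\ell .$$

Initially $\Phi\ge-2s$, and always $\Phi\le2n/\ell$. Every piece except possibly the last raises $\Phi$ by at least 1. So there are at most $2n/\ell+2s+1$ pieces.

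To obtain a grammar, put $j=\lfloor(\log n)/3\rfloor$. Introduce a symbol for every word of length at most $j$, and for every prefix of a dictionary word whose length is a multiple of $j$. Each symbol has a rule of size at most two, and each piece is a product of at most three symbols. Therefore

$$g(w)=O\bigl(n^{1/3}+s\ell/\log n+n/\ell+s\bigr).$$

The choice $\ell=\lceil\sqrt{n\log n/s}\,\rceil$ gives the first bound.

For LZ78 we keep the construction aligned with the parsing. By (3), some letter always leaves $h$ no smaller, so an unfinished phrase can be continued to its end, or to step $n$, without lowering $\Phi$. First complete the last phrase of $u$ in this way. Then proceed in rounds, each producing one phrase.

In a round, begin writing the piece of a good dictionary word. If the phrase ends before the piece does, break off there. Otherwise write the whole piece and complete the phrase without lowering $\Phi$.

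A broken round lowers $\Phi$ by at most 1, and its phrase is a prefix of a dictionary word. Completed phrases are distinct, so there are at most $6s\ell$ broken rounds. Every other round, except possibly the last, raises $\Phi$ by at least 1. The number of rounds is therefore at most $2n/\ell+2s+1+12s\ell$. Take $\ell=\lceil\sqrt{n/s}\,\rceil$. ∎

*Proof of Theorem 1 (i).* By Markov's inequality, at least half of all words pass. Running all keys in parallel recognizes the passing words with $p$ passes and memory $s2^b$. Fix the list of states at the ends of the first $p-1$ passes that is most frequent among passing words.

A one-pass automaton with memory $S$ can simulate all passes at once from these states and check the list at the end. It accepts only passing words, and it accepts a fraction at least $2^{-1-(p-1)s2^b}\ge2^{-S}$ of all words. Apply Lemma 1 with $u$ empty and with $h$ equal to the conditional probability of acceptance. ∎

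*Proof of Theorem 1 (ii) and (iii).* Put $L=\lceil\log n\rceil$, $s'=\lfloor s/8\rfloor$ and $S'=ps'2^b$. Choose the remaining parameters as follows.

| | $k$ | $M$ | $B$ |
|---|---|---|---|
| (ii) | $4L$ | $\lfloor\sqrt{n/(kS')}\rfloor$ | $MS'$ |
| (iii) | $4\lceil\sqrt{n/S}\,\rceil$ | $\lfloor n/(kS')\rfloor$ | $S'$ |

In both cases $4L\le k\le\sqrt n$, $M\ge1$ and $MkB\le n$. In case (iii) we also have $k/16\le M\le k$.

*Marked words.* Let $j=\lceil\log k\rceil+1$. A word of length $k$ is *marked* if it has the form $0^j1w1w'1$, where $|w|=L$ and neither $w$ nor $w'$ contains $0^j$. A marked word contains $0^j$ only at its beginning and ends in 1. Hence occurrences of marked words never overlap. The field $w$ lies in the first half of the word.

At least half of the words of any length up to $k$ avoid $0^j$. Split the admissible values of $w$ into $B$ classes whose sizes differ by at most one, and call the class of $w$ the *label* of the marked word. A uniform $k$-window is marked with a given label with probability at least

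$$2^{-j-3}\cdot\frac1{4B}\cdot\frac12\ge\frac1{256kB}.$$

*The test.* Take $M$ consecutive parts of the text, each of length $kB$. A *check* is a pair consisting of a part and a label. It *succeeds* if a marked word with that label lies in that part.

Assign $S'$ checks to every part. In case (ii), use each label in exactly one part. In case (iii), use all labels in every part. Distribute the checks so that each pair (key, pass) receives $s'$ checks in each part.

For a given key, the test counts the number $Z$ of successes among its $pMs'$ checks. It accepts if $Z\ge\gamma pMs'/2$, where $\gamma=1/513$. It needs $s'$ bits for the current part, and $O(\log n)$ bits for counting and for recognizing marked words. This is at most $s$ if $C_0$ is large.

*The significance level.* Under $\lambda$, the number $X$ of occurrences of a given label in a given part has mean $\mu\ge1/512$. Occurrences at two different positions are either incompatible or independent, so $EX^2\le\mu+\mu^2$. Thus a check succeeds with probability at least $\mu/(1+\mu)\ge\gamma$, and $EZ\ge\gamma pMs'$.

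Choose one witnessing occurrence for each successful check. The witnesses are disjoint. Changing a letter lowers $Z$ by at most one, and it can do so only if the letter lies in a witness. The Efron–Stein inequality gives $\operatorname{Var}Z\le kEZ$. By Chebyshev's inequality, the rejection probability is at most $4k/(\gamma Ms')$. This is at most $\alpha$ in both cases if $C_0$ is large.

*The number of phrases.* A passing word has at least $\gamma MS'/4$ successful checks, counted over all keys.

In case (ii), these checks give distinct marked words. The first occurrence of each cannot lie inside one LZ77 phrase, so it crosses a phrase boundary. The occurrences are disjoint, and therefore

$$z(x)\ge\gamma MS'/4=\Omega\bigl(\sqrt{nS/\log n}\bigr).$$

In case (iii), at most $c(x)$ witnesses cross an LZ78 phrase boundary. Let $\Lambda$ be the set of labels of the other witnesses, and choose one such witness for each label. It corresponds to a downward path of $k$ nodes in the phrase tree.

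The second halves of these paths are disjoint. Indeed, the word at a common node would have two suffixes longer than $k/2$ that are prefixes of the two marked words. If the suffixes have equal length, the labels coincide. If they do not, the longer one contains $0^j$ away from its beginning, which is impossible.

Hence $|\Lambda|\le2c(x)/k$, and the number of successful checks is at most $c(x)+M|\Lambda|\le3c(x)$. It follows that $c(x)\ge\gamma MS'/12=\Omega(\sqrt{nS})$. ∎

For a one-pass test without a key, the words in part (i) can be found efficiently, without looking inside the test.

**Theorem 2.** *There is a randomized algorithm with the following property. It is given $n$ and $s$, with $\log n\le s\le n/\log n$, and may ask for the verdicts of a one-pass test without a key that has memory $s$ and level $1/4$. In time polynomial in $n$, it finds with probability $1-o(1)$ accepted words $x,x'$ with $g(x)=O(\sqrt{ns/\log n})$ and $c(x')=O(\sqrt{ns})$.*

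*Proof.* For each $t\le n$, draw once and for all $n^4$ uniform words of length $n-t$. For $|u|=t$, let $\hat P(u)$ be the fraction of them that complete $u$ to an accepted word. This number can be computed by queries, and it depends only on the configuration reached by $u$.

There are at most $2^{2n}$ configurations. By Hoeffding's inequality and a union bound, with probability $1-o(1)$ all the values $\hat P$ are within $1/(8n)$ of the true acceptance probabilities. In this event

$$h(u)=\hat P(u)-\frac{n-|u|}{4n}$$

satisfies (3), is at most 1, and exceeds $1/4$ at the empty word. At length $n$ it is positive exactly on accepted words. The constructions of Lemma 1 need only a random dictionary and polynomially many values of $h$. ∎

## IV. Memory needed to replace tests based on universal codes

In this part $f$ is LZ78, LZ77 or $\rho$, and $m_f(n)$ is $n/\log^2n$, $n/\log n$ or $n$, respectively. All tests are deterministic and make one pass.

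We first show that, below the threshold, the end of a random word can be exchanged for a highly compressible one without changing the final state.

**Lemma 2.** *Fix $a\in[0,1)$, a word $u_0$ and an automaton with memory $o(m_f)$. Let $x$ consist of $u_0$ followed by $n-|u_0|$ fair bits, and let $u$ be its prefix of length $|u_0|+\lfloor an\rfloor$. There are $\varepsilon_n\to0$ such that, with probability at least $1-\varepsilon_n$, some word $y$ of length $n$ begins with $u$, leads to the same state as $x$, and satisfies $|f(y)|\le(a+\varepsilon_n)n$.*

*Proof.* Let $s\ge\log n$ bound the memory up to step $n$, with $s=o(m_f(n))$. Given $u$, the final states of conditional probability below $2^{-2s}$ have total probability at most $2^{-s}$. If $x$ ends in any other state, apply Lemma 1 with $h$ equal to the probability of reaching that state.

For LZ77 this gives $z(uw)\le z(u)+g(w)\le z(u)+o(n/\log n)$. For LZ78 it gives $c(uw')\le c(u)+o(n/\log n)$. In both cases (1) and (2) finish the proof. The code $\rho$ needs a different construction, which is given in Appendix B. ∎

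For the converse we need a lower bound on the length of the LZ77 code. It is proved in Appendix C.

**Lemma 3.** *If $|x|=n$ and $\log n\le k\le2\log n$, then*

$$|LZ77(x)|\ge d_k(x)-2n\,\frac{k-\log n}{\log n}-o(n).$$

We can now state the main result.

**Theorem 3.** *Let $f$ be LZ78, LZ77 or $\rho$.*

*(i) Let $T_1,T_2,\ldots$ be deterministic one-pass tests, each with memory $o(m_f(n))$. For every $a\in[0,1]$, the set*

$$E_a=\Bigl\{x\in\bigcap_iR_{T_i}:\ r_f(x)\le a\Bigr\}$$

*is nonempty and has Hausdorff dimension $a$. In particular,*

$$\dim\Bigl(\bigcap_iR_{T_i}\setminus R_{T_f}\Bigr)=1.$$

*(ii) If $s(n)/m_f(n)\to\infty$, then some deterministic one-pass test with memory $s(n)$ replaces $f$.*

*Proof of (i).* Let $a'>a$. At most $2^{a'n+1}$ words of length $n$ have code length at most $a'n$. For every $n_0$, the cylinders of such words with $n\ge n_0$ cover $E_a$. Hence $\dim E_a\le a$.

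For the lower bound it suffices to consider $a<1$. We may assume that each automaton also stores the maximum of its statistic so far. The number of possible maxima is at most the total number of configurations so far, so the memory remains $o(m_f)$. Let $A_j$ run the first $j$ automata in parallel.

Choose $0=n_0<n_1<\cdots$ successively. Take $n_j$ so large that Lemma 2 holds for $A_j$ and every $u_0$ of length $n_{j-1}$, with $\varepsilon_{n_j}\le2^{-j}$.

Let $x^{(0)}$ have law $\lambda$. At stage $j$, obtain $x^{(j)}$ from $x^{(j-1)}$ by replacing its first $n_j$ letters with the lexicographically first word supplied by Lemma 2. If there is no such word, change nothing. The letters of $x^{(j-1)}$ after position $n_{j-1}$ are fair bits independent of the preceding ones, so the replacement succeeds with probability at least $1-2^{-j}$.

Stage $j$ keeps the first $n_{j-1}$ letters, so the sequences converge to a limit $y$. By the Borel–Cantelli lemma, $r_f(y)\le a$ almost surely.

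Fix $i$. The sequence $x^{(i-1)}$ differs from $x^{(0)}$ only within a fixed finite prefix. Its law is therefore absolutely continuous with respect to $\lambda$, and almost surely it belongs to $R_{T_i}$. Every stage $j\ge i$ preserves the states of $T_i$ from step $n_j$ on, and hence preserves the supremum of its statistic. Thus $y\in R_{T_i}$, and so $y\in E_a$ almost surely.

Call the positions in the intervals $(n_{j-1},\,n_{j-1}+\lfloor an_j\rfloor]$ *free*. At a free position, the letter of $y$ is fair and independent of its earlier letters. For $n_{j-1}<t\le n_j$, the number of free positions up to $t$ is at least

$$\lfloor an_{j-1}\rfloor+\min\bigl(t-n_{j-1},\lfloor an_j\rfloor\bigr)\ge at-2 .$$

So the law of $y$ gives every cylinder of length $t$ mass at most $4\cdot2^{-at}$. The mass distribution principle yields $\dim E_a\ge a$. Finally, $E_a$ is disjoint from $R_{T_f}$ for every $a<1$. ∎

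*Proof of (ii).* For $\rho$, use $T_\rho$ itself and store the whole input. For the Lempel–Ziv codes we first describe a subtest with a small fixed parameter $\eta>0$ and a large length $n$.

*The subtest.* Ignore the first $\lfloor\eta n\rfloor$ letters. Cut the rest into $M$ parts of length at most $N=\lceil n/M\rceil$, where $M=1$ for LZ77 and $M=\lceil\eta\log n\rceil$ for LZ78. Put

$$G=\lceil\eta\log n\rceil,\quad j=\lceil\log(\eta^2\log n)\rceil,\quad k_0=\lceil\log(N/\eta^2)\rceil,\quad k=k_0+G .$$

For large $n$ we have $k\le(1+2\eta)\log n$.

An *anchor* is a $k_0$-window that lies in one part and begins with $0^{j-1}1$. It is *new* if the same word has not occurred earlier in that part. A position $t$ is *certified* if its $k$-window lies in one part and a new anchor starts at one of the positions $t,\ldots,t+G-1$. Certified positions in the same part have distinct $k$-windows.

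The subtest counts the number $U$ of uncertified positions and fails if $U>6\eta n$. It needs one bit for each possible anchor, that is, $2^{k_0-j}\le2N/(\eta^4\log n)$ bits, and $O(\log n)$ further bits. Its memory is thus at most $C(\eta)m_f(n)$, for a constant $C(\eta)$.

*The probability of failure.* At most $\eta n+Mk$ positions have no $k$-window inside a part.

Occurrences of $0^{j-1}1$ cannot overlap. Hence their number at $G$ consecutive positions has variance at most its mean, which is $G2^{-j}\ge1/(2\eta)$. This number is zero with probability at most $2\eta$.

Two given windows in one part are equal anchors with probability at most $2^{-j-k_0}$. For a shift below $j$ the event is impossible, and for any other shift it prescribes $j+k_0$ letters in turn. The expected number of anchors that are not new is therefore at most $nN2^{-j-k_0}\le n/\log n$. Each of them affects at most $G$ positions.

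Altogether $EU\le4\eta n+o(n)$. Changing one letter changes at most $k_0$ of the $k_0$-windows. Each of these changes alters the set of new anchors in at most three places, so $U$ changes by at most $3k_0G=O(\log^2n)$. By McDiarmid's inequality, the subtest fails with probability at most $1/n$ for large $n$.

*What the subtest guarantees.* Suppose it does not fail, and let $x'$ be a prefix of length $n'\in[n/2,n]$. At least $(1-13\eta)n'$ certified positions have their windows inside $x'$.

For LZ77 all these windows are distinct. Lemma 3 gives $|LZ77(x')|\ge(1-O(\eta))n'$.

For LZ78, at most $kc(x')$ of the windows cross a phrase boundary. Map each remaining window to the node of the phrase tree at which it ends. A node determines the content of the window, so it receives at most one certified window from each part. Therefore

$$(1-13\eta)n'\le(k+M)\,c(x')\le(1+4\eta)\,c(x')\log n .$$

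By (2), $|LZ78(x')|\ge(1-O(\eta))n'$.

*The test.* A subtest of length $2^i$ is active only at steps $t\in[\eta2^i,2^i]$. At these steps $m_f(2^i)\le m_f(t)/\eta$. Since $s/m_f\to\infty$, for fixed $\eta$ and all large $i$ its memory is at most $s(t)\,t/2^{i+2}$ throughout.

Choose $\eta_i\to0$ so slowly that this bound and the preceding estimates hold for all large $i$, and run the subtests with parameters $(\eta_i,2^i)$ for these $i$. Summing over $2^i\ge t$ shows that together they use at most $s(t)/2$ bits at step $t$. Let $\tau$ count the failed subtests, which takes $O(\log t)$ more bits.

The Borel–Cantelli lemma gives $\lambda(R_T)=1$. Every $x\in R_T$ fails only finitely many subtests, so $r_f(x)\ge1$. ∎

**Comment.** Parts (i) and (ii) can be combined, because the three thresholds have different orders. For every $a<1$, the sequences with $r_{LZ78}\ge1$ and $r_{LZ77}\le a$ form a set of dimension $a$. So do the sequences with $r_{LZ78}\ge1$, $r_{LZ77}\ge1$ and $r_\rho\le a$. This is consistent with [1], where $\rho$ is restarted on blocks of fixed length. We do not claim that a code with a higher threshold compresses everything that a code with a lower threshold does.

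## V. Conclusion

The results suggest three recommendations for testing generators.

First, the advice of [1] to include a dictionary test applies to every deterministic one-pass battery with memory $o(n/\log n)$, whatever tests it contains. By Theorem 2, a highly repetitive word that passes such a battery can even be found in polynomial time.

Second, the compressor itself need not be run if the aim is to detect compression by a constant factor. The table of anchors from Part IV suffices, and its size is close to the least possible.

Third, secret randomness can be traded for memory. In the range of Theorem 1, one key bit is worth as much as doubling the memory. With a longer key one can use the sampling method of [10]: choose $J$ random positions, remember their $\lceil(1+\eta)\log n\rceil$-windows, and reject if one of them occurs again. This takes $O(J\log n)$ bits and has level $Jn^{-\eta}$. By Lemma 3, for fixed small $\eta$ and large $n$ it rejects each word with $|LZ77(x)|\le(1-4\eta)n$ with probability at least $1-e^{-\eta J}$.

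Our results do not cover tests with arbitrary access to a stored sample. Theorem 3 also leaves open what happens when the memory is a constant multiple of the threshold.

## VI. Appendix

### A. Hausdorff dimension and concentration inequalities

A cylinder of length $t$ in $\{0,1\}^\infty$ has diameter $2^{-t}$. The resulting Hausdorff dimension agrees with the one defined in [1] through binary expansions. The *mass distribution principle* [23] states that $\dim E\ge a$ if $E$ carries a probability measure giving each cylinder of length $t$ mass $O(2^{-at})$.

Let $Z$ be a function of $n$ independent letters, and let $Z_i$ be its value after the $i$-th letter is resampled. The *Efron–Stein inequality* states that $\operatorname{Var}Z\le\sum_iE(Z-Z_i)_+^2$. If changing one letter changes $Z$ by at most $\Delta$, *McDiarmid's inequality* gives $P(Z\ge EZ+t)\le\exp(-2t^2/(n\Delta^2))$. Hoeffding's inequality is the special case of a sum. See [22].

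### B. The twice-universal code

The *$k$-context* of a position is the word formed by the $k$ preceding letters. The Krichevsky measure $K_k$ gives each of the first $k$ letters probability $1/2$. A later letter $e$ has probability $(\nu_e+1/2)/(\nu_0+\nu_1+1)$, where $\nu_0,\nu_1$ count the earlier zeros and ones in the same context. The code $\rho$ has length

$$|\rho(x)|=-\log\sum_{k\ge0}\frac{K_k(x)}{(k+1)(k+2)}+O(\log n).$$

Suppose a context $w$ is used $n_w\ge1$ times, and the rarer letter follows it $e_w$ times. The standard bound [21] gives

$$-\log K_k(x)\le k+\sum_w\Bigl(n_wH(e_w/n_w)+\tfrac12\log n_w+1\Bigr).\tag{4}$$

*Proof of Lemma 2 for $\rho$.* Let $s=o(n)$ bound the memory up to step $n$. Fix a small $\varepsilon$ with $1/\varepsilon$ an integer, and put $k=\lfloor\log(\varepsilon n)\rfloor$ and $N=\lceil\varepsilon^2n\rceil$.

Cut the part of $x$ after $u$ into at most $\varepsilon^{-2}$ blocks of length at most $N$. Condition on $u$ and on the states at all block boundaries. Each block is then uniform on the set of words leading from its initial state to its final state. Call this distribution $Q$.

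*Construction of $y$.* Choose a uniformly random function $F:\{0,1\}^k\to\{0,1\}$, independent of $x$ and common to all blocks. Resample each block letter by letter according to its $Q$, as follows.

Suppose the current $k$-context lies inside the block and has not been used earlier in it. Then its value under $F$ is a fair bit, independent of everything revealed so far in this block. Couple the next letter with this bit so that they differ with probability $|\theta-1/2|$, where $\theta$ is the conditional $Q$-probability of the letter 1. At all other positions, sample from $Q$ without consulting $F$.

Let $y$ be $u$ followed by the resampled blocks. It leads to the same final state as $x$. Each resampled block has conditional law $Q$, so without the conditioning it is uniform.

Call a position after $u$ an *error* if it is among the first $k$ of its block, or if its letter differs from the value of $F$ at its $k$-context. Two given $k$-windows of a uniform word coincide with probability $2^{-k}$. So a block has on average at most $N^22^{-k-1}$ positions with a reused context.

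Conditioning on the two boundary states lowers the entropy of a block by at most $2s$. By the chain rule, $\sum E(1-H(\theta))\le2s$, where the sum is over the positions of the block. Pinsker's inequality gives $|\theta-1/2|\le\sqrt{1-H(\theta)}$. By the Cauchy–Schwarz inequality, the expected number of disagreements at coupled positions is at most $\sqrt{2Ns}$.

For large $n$, the expected total number of errors is therefore at most

$$\varepsilon^{-2}\bigl(k+N^22^{-k-1}+\sqrt{2Ns}\bigr)\le2\varepsilon n .$$

*The code length.* We apply (4) with the larger order $k'=\lceil\log(n/\varepsilon)\rceil$. From now on, contexts have length $k'$. Call a position of $u$ *repeated* if another position of $u$ has the same context. The expected number of repeated positions is at most $|u_0|+n^22^{-k'}\le2\varepsilon n$.

With probability at least $1-4\sqrt\varepsilon$, there are at most $\sqrt\varepsilon\,n$ errors and at most $\sqrt\varepsilon\,n$ repeated positions. Assume this event.

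Let $W$ be the set of contexts of positions after $u$. If the last $k'-k$ positions of a context lie after $u$ and are not errors, then $F$ determines the context from its first $k$ letters. Hence

$$|W|\le2^k+(k'-k)(\sqrt\varepsilon\,n+1).$$

Since $k'-k\le2\log(1/\varepsilon)+2$, we have $|W|+2\sqrt\varepsilon\,n\le\delta n$, where $\delta=\delta(\varepsilon)\to0$ as $\varepsilon\to0$. We now bound the three sums in (4).

- In each context from $W$, predict by applying $F$ to its last $k$ letters. In other contexts, predict the more frequent letter. A wrong prediction can occur only at an error, at a repeated position, or at one of at most $|W|$ other positions of $u$. Thus $\sum e_w\le\delta n$, and concavity gives $\sum n_wH(e_w/n_w)\le nH(\delta)$.
- At most $\delta n$ contexts have $n_w\ge2$. Concavity gives $\sum\log n_w\le\delta n\log(1/\delta)$ for small $\delta$.
- The total number of contexts is at most $|u|+\delta n$.

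Consequently

$$|\rho(y)|\le\bigl(a+H(\delta)+\delta\log(1/\delta)+\delta\bigr)n+O(\log n).$$

Letting $\varepsilon$ tend to zero slowly enough with $n$ proves the lemma. ∎

### C. Proof of Lemma 3

Put $D=k-\log n+3\log\log n$. Call a word of length $k$ *special* if, for some $j<k$, its first $j$ letters occur in $x$ at a position not exceeding $2^{j-D}$. The number of special words is at most

$$\sum_{j<k}2^{j-D}2^{k-j}\le kn/\log^3n=o(n).$$

Consider the first occurrence of a non-special $k$-window. At most two windows start in phrases that are new letters, so suppose this one starts in a copied phrase $i$. Let $j$ be the number of letters from its start to the end of that phrase. Then $j<k$, since otherwise the window would have occurred earlier.

Its first $j$ letters also occur in the source of the phrase, at a position below $q_i+l_i$. Since the window is not special,

$$j<\log(q_i+l_i)+D\le\log q_i+\log l_i+D+1 .$$

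Different windows starting in phrase $i$ have different values of $j$. Summing over the phrases gives

$$d_k(x)\le|LZ77(x)|+z(x)(D+1)+o(n).$$

By (1), $z(x)\le2n/\log n$ for large $n$, and the lemma follows. ∎
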